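# The price of stability in robust portfolio execution: an exact threshold in the risk-neutral case

Claude

*Autonomous unpublished manuscript*

**Abstract** A robust execution strategy should protect against every scenario in the uncertainty set, and it should change little when that set changes little. We determine how far these requirements conflict. We consider risk-neutral liquidation of $m\ge2$ assets in $N\ge3$ periods under linear price impact, with purchases allowed. Uncertainty sets are compact and convex, have positive definite net temporary impact throughout, and contain a scenario with strictly convex cost. Given $c>1$, we ask for a strategy, continuous in the uncertainty set, whose worst-case cost is at most the optimal robust cost in a market with $c$ times the net temporary impact. Such a strategy exists if and only if
$$N>2(m-1)\qquad\text{and}\qquad c\ \ge\ \frac{\tan((m-1)\pi/N)}{\tan(\pi/N)}.$$
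If the trader may randomize among $r$ strategies, the same holds with $\lceil (m-1)/r\rceil$ in place of $m-1$. Necessity follows from a Chern class obstruction. Sufficiency follows from a locally Lipschitz rounding of a convex program. We also give bounds for interval uncertainty with many periods and for moderate risk aversion. If purchases are prohibited and $m\ge3$, no finite $c$ suffices without randomization.

**Keywords** Robust optimization · Stability · Continuous selection · Portfolio execution · Price impact

## 1 Introduction

Robust optimization replaces an estimated parameter by an uncertainty set. That set is itself an estimate, so a decision maker also wants the solution to depend continuously on it.

Moazeni, Coleman and Li [13] raised this issue for the execution model of Almgren and Chriss [3]. They observed numerically that the robust strategy can be very sensitive to the uncertainty set. Their remedy is to remove the scenarios in which the Hessian of the cost has a small or negative eigenvalue. The regularized problem is convex, but its solution carries no guarantee against the removed scenarios.

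In this paper, we ask whether every stable method must give something up. If the strategy may be *any* continuous function of the uncertainty set, with no limit on computation, how well can it protect against the *whole* set?

The optimal cost can be zero or negative. We therefore measure the loss by resource augmentation, as in scheduling [9]: the stable strategy competes with an exact robust optimizer whose net temporary impact is marked up by a factor $c$.

Our main result, Theorem 2.1, identifies all markups that are achievable for a risk-neutral trader who may buy as well as sell, over the uncertainty sets described in the abstract. With two assets, every $c>1$ is achievable. With $m\ge3$ assets, none is achievable until there are $2m-1$ periods, and the least markup then tends to $m-1$ as $N\to\infty$. The lower bound holds already for line segments of scenarios. The theorem also gives the exact benefit of randomizing among $r$ strategies.

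Earlier work on dependence on the uncertainty set gives conditions for stability. Chan and Mar [4] prove Lipschitz continuity of optimal values and $\epsilon$-optimal sets in robust linear optimization, and Royset [14] studies sensitivity of the optimal value in nonconvex problems. To our knowledge, the least loss forced by continuity has not been determined for a robust optimization problem.

Related questions have been studied elsewhere. Meulemans et al. [10, 11] analyze approximation ratios of continuous geometric algorithms and prove impossibility results by a degree argument. Obstructions to continuity also appear in approximation theory [8] and motion planning [6]. Agrachev et al. [2] study the topology of paths with bounded energy and fixed enclosed areas, the continuous-time counterpart of the geometry used here. That randomization can help under ambiguity is known, see, e.g., [5].

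Section 2 gives the model and the main theorem. The lower bound is proved in Sect. 3, and a matching rule is constructed in Sect. 4. Section 5 treats interval uncertainty, risk aversion and prohibited purchases. Section 6 concludes.

## 2 Stable execution rules

Fix $m\ge2$ assets, $N\ge3$ periods of length $\tau$, and an initial holding $s\in\mathbb R^m$ with positive entries. A strategy is a vector $z=(x_1,\dots,x_{N-1})\in\mathbb R^{m(N-1)}$ of positions, with $x_0=s$ and $x_N=0$. The trades are $n_l=x_{l-1}-x_l$. Strategies are unconstrained except in Sect. 5.3.

A scenario $u=(H,G)$ consists of the temporary and permanent impact matrices. Given a covariance matrix $C\succeq0$ and risk aversion $\mu\ge0$, the objective in [3, 13] is
$$\sum_{l=1}^N x_l^TGn_l+\frac1\tau\sum_{l=1}^N n_l^THn_l+\mu V(z),\qquad V(z)=\tau\sum_{l=1}^Nx_l^TCx_l .$$
Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and define
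$$S=\frac{H+H^T}{\tau}-\frac{G+G^T}2,\qquad K=\frac{G-G^T}2,\qquad M(z)=\frac12\sum_{l=1}^N(x_{l-1}+x_l)n_l^T .$$
We call $S$ the *net temporary impact*. It is the symmetric part of the combined impact matrix $\Theta$ of [13]. Telescoping gives $M+M^T=ss^T$. The objective is the case $c=1$ of
$$\Upsilon_c(z,u)=\langle G,M(z)\rangle+\frac c2\sum_{l=1}^Nn_l^TSn_l+\mu V(z). \tag{1}$$
When we specify a scenario by $S$ and $G$, we take $H$ symmetric.

A compact convex set $\mathcal U$ of scenarios is *admissible* if

- (A1) $S\succ0$ for every $u\in\mathcal U$;
- (A2) for some $u\in\mathcal U$, the Hessian of $\Upsilon_1(\cdot,u)$ with $\mu=0$ is positive definite.

Condition (A2) says that the regularized set of [13] is nonempty for some positive regularization parameter. Condition (A1) is an additional restriction, which ensures that a markup makes trading more expensive.

An admissible set may contain nonconvex scenarios, since asymmetric cross impact can make round trips profitable, see, e.g., [7, 15]. These scenarios cause the conflict studied here. If all Hessians are positive definite, the exact robust solution is continuous [13, Theorem 6.2].

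We equip the admissible sets with the Hausdorff metric and put
$$\mathrm{OPT}_c(\mathcal U)=\inf_z\max_{u\in\mathcal U}\Upsilon_c(z,u).$$
For $c\ge1$ this value is finite.

**Definition 2.1** An *$r$-point rule* assigns to each admissible $\mathcal U$ a probability measure $\sigma_{\mathcal U}$ supported on at most $r$ strategies. It is *stable* if $\mathcal U\mapsto\sigma_{\mathcal U}$ is weakly continuous. It is *$c$-competitive* if, for every admissible $\mathcal U$,
$$\max_{u\in\mathcal U}\int\Upsilon_1(z,u)\,\sigma_{\mathcal U}(dz)\le \mathrm{OPT}_c(\mathcal U). \tag{2}$$

A 1-point rule is called *deterministic*. For such a rule, stability is ordinary continuity of $\mathcal U\mapsto z(\mathcal U)$.

Throughout, $\theta=\pi/N$, $p=\lfloor (N-1)/2\rfloor$, and $t_j=\tan j\theta$ for $1\le j\le p$.

**Theorem 2.1** *Let $\mu=0$, $c>1$, $r\ge1$ and $k=\lceil (m-1)/r\rceil$. A stable $c$-competitive $r$-point rule on the admissible sets exists if and only if*
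$$N>2k\qquad\text{and}\qquad c\ge t_k/t_1. \tag{3}$$
*When (3) holds, the rule can be taken to give equal weights to $r$ strategies, not necessarily distinct, each locally Lipschitz in $\mathcal U$.*

*Example 2.1* For three assets and five periods, the least markup of a stable deterministic rule is $\tan(2\pi/5)/\tan(\pi/5)=2+\sqrt5$. With four periods no markup suffices. In both cases, one toss of a fair coin makes every $c>1$ achievable.

Both halves of the proof use finite Fourier series, as in the classical treatment of isoperimetric inequalities for polygons [17]. Let $\zeta=e^{2i\theta}$ and $a_j=(\frac N2\sin 2j\theta)^{-1/2}$. Every strategy has a unique representation
$$x_l=\Big(1-\frac lN\Big)s+\sum_{j=1}^pa_j\operatorname{Re}\big[(\zeta^{jl}-1)y_j\big]+\big((-1)^l-1\big)v,$$
where $y_j\in\mathbb C^m$, $v\in\mathbb R^m$, and $v=0$ if $N$ is odd. We call $y_j$ the $j$th *mode*. The naive strategy $n_l=s/N$ has $v=0$ and all modes zero. Put
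$$q=v+\operatorname{Re}\sum_ja_jy_j,\qquad P(z)=\sum_jy_jy_j^* .$$

**Lemma 2.1** *For every strategy and scenario,*
$$M(z)=\tfrac12ss^T+sq^T-qs^T-\operatorname{Im}P(z), \tag{4}$$
$$\Upsilon_c(z,u)=\tfrac12s^TGs+\frac c{2N}s^TSs+2s^TKq+2cNv^TSv+\sum_jy_j^*(ct_jS-iK)y_j+\mu V(z). \tag{5}$$

*Proof* Write $x_l=(1-l/N)s+d_l$, so that $d_0=d_N=0$ and $\sum_{l=1}^N d_l=-Nq$. For any real skew-symmetric $K$ we have $\langle K,M\rangle=\sum_lx_l^TKx_{l-1}$. The terms that mix $s$ and $d$ add up to $\frac2N\sum_ld_l^TKs=2s^TKq$. By orthogonality of the frequencies, the other terms add up to
$$\sum_j\frac N2a_j^2\operatorname{Re}\big(\zeta^{-j}y_j^*Ky_j\big)=-\sum_jy_j^*(iK)y_j=-\langle K,\operatorname{Im}P\rangle .$$
This determines the skew-symmetric part of $M$ and proves (4). Orthogonality also gives
$$\frac12\sum_ln_l^TSn_l=\frac{s^TSs}{2N}+2Nv^TSv+\sum_jNa_j^2\sin^2(j\theta)\,y_j^*Sy_j .$$
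Since $Na_j^2\sin^2 j\theta=t_j$, (5) follows. □

In particular, the Hessian in (A2) is positive definite exactly when $t_1S-iK\succ0$.

## 3 A lower bound for stable rules

By (4) and (5), mode $j$ is a loop that incurs friction $t_j$ for each unit it contributes to $M$. We construct uncertainty sets that call for a large loop in a prescribed plane. The first mode provides this loop most cheaply, but the low modes cannot be used continuously over all planes.

For a subspace $\mathcal E\subseteq\mathbb R^m$, let
$$\Omega(\mathcal E)=\{w\in\mathcal E+i\mathcal E:\ \|w\|=1,\ w^Tw=0\},\qquad K_w=2\operatorname{Im}(ww^*).$$
The real and imaginary parts of $w$ are orthogonal and of equal length. Up to a phase, $w$ thus represents an oriented plane. Since $iK_w=ww^*-\bar w\bar w^*$,
$$y^*(iK_w)y\le|y^*w|^2,\quad\text{with equality when } y\in\mathbb Cw. \tag{6}$$

**Lemma 3.1** *Let $1\le h\le p$ and $rh\le\dim\mathcal E-2$. Let $\sigma_w$, $w\in\Omega(\mathcal E)$, be a weakly continuous family of probability measures, each supported on at most $r$ strategies. Assume $\sigma_{e^{i\phi}w}=\sigma_w$ for all real $\phi$. Then there is a $w$ such that every atom of $\sigma_w$ satisfies $y_j^*w=0$ for $j=1,\dots,h$.*

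*Proof* Let $\chi(\xi)=\xi/(1+|\xi|)$ for $\xi\in\mathbb C$, and define
$$f_{j\nu}(w)=\int\chi(y_j^*w)^\nu\,\sigma_w(dz),\qquad 1\le j\le h,\quad1\le\nu\le r .$$
The integrand is bounded and jointly continuous, so $f_{j\nu}$ is continuous. Moreover, $f_{j\nu}(e^{i\phi}w)=e^{i\nu\phi}f_{j\nu}(w)$.

Let $n=\dim\mathcal E$. The quotient of $\Omega(\mathcal E)$ by phases is the smooth quadric $\mathcal Q\subset\mathbb{CP}^{n-1}$, and $f_{j\nu}$ is a section of the line bundle $\mathcal O(\nu)$ over $\mathcal Q$. Together, these functions form a section of a complex bundle of rank $rh$. Its top Chern class is $(r!)^h\eta^{rh}$, where $\eta$ is the hyperplane class.

The quadric has degree two, so $\eta^{n-2}[\mathcal Q]=2$. As $rh\le n-2$, the top Chern class is nonzero in rational cohomology. A bundle with nonzero top Chern class has no nowhere vanishing section [12, Sects. 9 and 14]. Hence all $f_{j\nu}$ vanish at some $w$.

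Fix $j$. Let $\xi_1,\dots,\xi_e$ be the distinct nonzero values of $\chi(y_j^*w)$ on the atoms of $\sigma_w$, with probabilities $\pi_1,\dots,\pi_e>0$. Then $e\le r$ and $\sum_b\pi_b\xi_b^\nu=0$ for $\nu=1,\dots,e$. This Vandermonde system is nonsingular, so $e=0$. □

For $\dim\mathcal E=3$ and $r=h=1$, the lemma is a form of the hairy ball theorem.

**Proposition 3.1** *In the setting of Theorem 2.1, suppose that (3) fails. For every stable $r$-point rule there is an admissible line segment $\mathcal U$ on which the left side of (2) exceeds both $\mathrm{OPT}_c(\mathcal U)$ and $c\,\mathrm{OPT}_1(\mathcal U)>0$.*

*Proof* Since $N\ge3$ and $c>1$, failure of (3) implies $k\ge2$. If $k\le p$, put $\lambda=t_k$. Otherwise choose any $\lambda>ct_1$. In both cases $\lambda>ct_1$.

For $\alpha>0$ and $w\in\Omega(\mathbb R^m)$, let $\mathcal U_w$ be the segment joining
$$u_0:\ S=I,\ G=0,\qquad\text{and}\qquad u_w:\ S=I,\ G=\lambda\big(K_w+2\alpha\|s\|^{-2}I\big).$$
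This set is admissible, continuous in $w$, and independent of the phase of $w$. Put $E(z)=\frac12\sum_l\|n_l\|^2$. Since $\operatorname{tr}M=\|s\|^2/2$,
$$\Upsilon_c(z,u_0)=cE(z),\qquad\Upsilon_c(z,u_w)=cE(z)+\lambda\Big(\alpha+2s^TK_wq-\sum_jy_j^*(iK_w)y_j\Big). \tag{7}$$

Take the strategy whose only nonzero coefficient is $y_1=\pm\sqrt\alpha\,w$, with the sign chosen so that $s^TK_wq\le0$. By (6) and (7),
$$\max\{\mathrm{OPT}_c(\mathcal U_w),\ c\,\mathrm{OPT}_1(\mathcal U_w)\}\le\Gamma:=\frac{c\|s\|^2}{2N}+ct_1\alpha. \tag{8}$$
Also $\mathrm{OPT}_1(\mathcal U_w)\ge\min_zE(z)>0$.

Apply Lemma 3.1 to $\sigma_{\mathcal U_w}$ with $h=\min\{k-1,p\}$, noting that $r(k-1)\le m-2$. At the resulting $w$, every atom satisfies
$$\lambda\sum_j|y_j^*w|^2\le\sum_{k\le j\le p}t_j\|y_j\|^2\le E(z).$$
By Lemma 2.1, $\|q\|$ is at most a constant times $\sqrt{E(z)}$. Hence (6) and (7) give
$$\Upsilon_1(z,u_w)\ge\lambda\alpha-\gamma\sqrt{E(z)}$$
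on every atom, with $\gamma$ independent of $\alpha$ and $w$.

Suppose that the expected cost of the rule is at most $\Gamma$ at both endpoints. At $u_0$ this says that the expectation of $E$ is at most $\Gamma$. At $u_w$, Jensen's inequality then gives $\lambda\alpha-\gamma\sqrt\Gamma\le\Gamma$. This is false for large $\alpha$, since $\lambda>ct_1$. □

*Remark 3.1* For $m\ge3$, the regularized strategy of [13] is not $c$-competitive for any $c$, however its parameter is chosen. Take $w\in\Omega(s^\perp)$ above. Then $Ks=0$ throughout $\mathcal U_w$, so the naive strategy is the unique optimum in every scenario that regularization retains. It is therefore the regularized strategy. Its cost at $u_w$ exceeds $\lambda\alpha$, whereas (8) holds for every $\lambda>0$.

## 4 An optimal stable rule

In this section, $\mu=0$, $c>1$, and (3) holds. We first solve a convex relaxation of the marked-up problem stably, and then round its solution smoothly.

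Let $R_u=ct_1S-iK$. For Hermitian $Z$, define
$$F(z,Z;u)=\Upsilon_c(z,u)+\operatorname{tr}\big(R_u(Z-P(z))\big). \tag{9}$$
By (5),
$$F=\tfrac12s^TGs+\frac c{2N}s^TSs+2s^TKq+2cNv^TSv+\operatorname{tr}(R_uZ)+\sum_jy_j^*\Delta_jy_j, \tag{10}$$
where $\Delta_j=c(t_j-t_1)S$. Thus $F$ is affine in $u$ and, under (A1), convex in $(z,Z)$. The set $\mathcal D=\{(z,Z):Z\succeq P(z)\}$ is closed and convex. Put
$$F_{\mathcal U}=\max_{u\in\mathcal U}F(\cdot\,;u),\qquad\Psi(\mathcal U)=\inf_{\mathcal D}F_{\mathcal U}.$$
Taking $Z=P(z)$ shows that $\Psi(\mathcal U)\le\mathrm{OPT}_c(\mathcal U)$.

This relaxation is dual to regularization. By the minimax theorem [18], $\Psi(\mathcal U)$ is the maximum of $\inf_z\Upsilon_c(z,u)$ over those $u\in\mathcal U$ with $R_u\succeq0$. That condition is the regularization constraint of [13], with parameter zero, in the marked-up market.

The next lemma uses the standard Lipschitz behavior of approximate solution sets of convex programs, cf. [4].

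**Lemma 4.1** *There is a locally Lipschitz map $\mathcal U\mapsto(z,Z)$ on the admissible sets such that $Z\succ P(z)$ and*
$$F(z,Z;u)\le\Psi(\mathcal U)+\frac{c-1}{2N}s^TSs\qquad\text{for all }u\in\mathcal U. \tag{11}$$

*Proof* Let $\delta(\mathcal U)=\frac{c-1}{4N}\min_{\mathcal U}s^TSs>0$ and
$$\mathcal L(\mathcal U)=\{\xi\in\mathcal D:F_{\mathcal U}(\xi)\le\Psi(\mathcal U)+\delta(\mathcal U)\}.$$
We work in a small neighborhood of a fixed admissible set. By (A2), there are constants $\gamma,\gamma'>0$ such that every set in this neighborhood contains a scenario with
$$F(z,Z;u)\ge\gamma(\operatorname{tr}Z+\|v\|^2)-\gamma'(1+\|z\|)\quad\text{on }\mathcal D. \tag{12}$$
On $\mathcal D$ we have $\sum_j\|y_j\|^2\le\operatorname{tr}Z$, so the right side is coercive. Also $\Psi$ is locally bounded above. Hence the infima are attained, and the sets $\mathcal L(\mathcal U)$ are nonempty compact convex subsets of one ball.

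Let $\mathcal U,\mathcal U'$ lie in this neighborhood at Hausdorff distance $d$. For some constant $\ell$, we have $|F_{\mathcal U}-F_{\mathcal U'}|\le\ell d$ on the ball and $|\delta(\mathcal U)-\delta(\mathcal U')|\le\ell d$. Consequently $|\Psi(\mathcal U)-\Psi(\mathcal U')|\le\ell d$, and each $\xi\in\mathcal L(\mathcal U)$ satisfies
$$F_{\mathcal U'}(\xi)\le\Psi(\mathcal U')+\delta(\mathcal U')+3\ell d .$$
Move $\xi$ toward a minimizer of $F_{\mathcal U'}$ by the fraction $3\ell d/(\delta(\mathcal U')+3\ell d)$. By convexity, the new point lies in $\mathcal L(\mathcal U')$. Thus $\mathcal L$ is locally Lipschitz in the Hausdorff metric.

The Steiner point of a compact convex set belongs to that set and is Lipschitz in the Hausdorff metric, see [16]. Take the Steiner point of $\mathcal L(\mathcal U)$ and add $\epsilon I$ to its matrix component, where $\epsilon=\delta(\mathcal U)/\max_{\mathcal U}\operatorname{tr}R_u>0$. The result is locally Lipschitz, has $Z\succ P(z)$, and satisfies $F_{\mathcal U}\le\Psi(\mathcal U)+2\delta(\mathcal U)$. This implies (11). □

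If only continuity is required, the point of least norm in $\mathcal L(\mathcal U)$ can replace the Steiner point. It is found by solving two convex programs.

To round, we must factor a matrix into few modes while controlling the linear term $s^TKq$. The following lemma does both with $m-1$ columns.

**Lemma 4.2** *On the open set $\{(Z,y):Z\succ yy^*\}$ there is a smooth map $(Z,y)\mapsto B\in\mathbb C^{m\times(m-1)}$ such that $Z-BB^*$ is real and positive semidefinite, and $\operatorname{Re}(Be_1-y)$ is a multiple of $s$.*

*Proof* The statement is invariant under a fixed real change of coordinates, so assume $s=e_m$. Let $Z=LL^*$ be the Cholesky factorization, with $L$ lower triangular and with positive diagonal. Let $L'$ consist of the first $m-1$ columns of $L$. Then
$$Z-L'L'^*=L_{mm}^2e_me_m^T \tag{13}$$
is real and positive semidefinite.

The vector $b=L^{-1}y$ has norm less than one. Delete its last entry, and replace the imaginary part of $b_{m-1}$ by the positive number that makes the norm equal to one. Call the result $\hat b\in\mathbb C^{m-1}$. For some real $\kappa$,
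$$L'\hat b-y=i\kappa Le_{m-1}-b_mLe_m .$$
The first $m-2$ entries of this vector vanish, and entry $m-1$ is purely imaginary. Its real part is therefore a multiple of $e_m$.

Since $\hat b_{m-1}\ne0$, the vectors $\hat b,e_1,\dots,e_{m-2}$ form a basis of $\mathbb C^{m-1}$. Gram–Schmidt orthonormalization gives a unitary matrix $Q$ with $Qe_1=\hat b$. Take $B=L'Q$. Every step is smooth. □

**Proposition 4.1** *There are locally Lipschitz maps $z^1,\dots,z^r$ on the admissible sets such that*
$$\max_{u\in\mathcal U}\frac1r\sum_{\nu=1}^r\Upsilon_1(z^\nu(\mathcal U),u)\le\Psi(\mathcal U)\le\mathrm{OPT}_c(\mathcal U).$$

*Proof* Take $(z,Z)$ from Lemma 4.1. Since $N>2k$, we have $k\le p$. Put
$$Z_0=Z-\sum_{j>k}y_jy_j^*,\qquad\beta=\Big(\sum_{j\le k}a_j^2\Big)^{1/2},\qquad y=\frac1\beta\sum_{j\le k}a_jy_j .$$
By the Cauchy–Schwarz inequality, $Z_0\succ\sum_{j\le k}y_jy_j^*\succeq yy^*$. Apply Lemma 4.2 to $(Z_0,y)$ to obtain $B$, and let $D=Z_0-BB^*$.

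Index the coordinates of $\mathbb R^{kr}$ by pairs $(j,\nu)$ with $j\le k$ and $\nu\le r$. Since $kr\ge m-1$, we can fix a real $(m-1)\times kr$ matrix $O$ with orthonormal rows whose first row has entries $a_j/(\beta\sqrt r)$. For $j\le k$, let the $j$th mode of $z^\nu$ be column $(j,\nu)$ of $\sqrt r\,BO$. Keep $v$ and the modes $j>k$ as in $z$.

These strategies are locally Lipschitz in $\mathcal U$, and
$$\frac1r\sum_\nu P(z^\nu)=Z-D,\qquad\frac1r\sum_\nu q(z^\nu)=q(z)+\beta\operatorname{Re}(Be_1-y).$$
As $s^TKs=0$, the average of $s^TKq(z^\nu)$ equals $s^TKq(z)$.

Fix $u\in\mathcal U$. Since $t_k\le ct_1$ and $c>1$,
$$t_jS-iK\preceq R_u\quad(j\le k),\qquad t_jS-iK\preceq R_u+\Delta_j\quad(j>k). \tag{14}$$
Since $D$ is real and positive semidefinite, $\operatorname{tr}(R_uD)=ct_1\operatorname{tr}(SD)\ge0$. Comparing (5) at markup one with (10), we obtain
$$\frac1r\sum_\nu\Upsilon_1(z^\nu,u)\le F(z,Z;u)-\frac{c-1}{2N}s^TSs. \tag{15}$$
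By (11), the right side is at most $\Psi(\mathcal U)$. □

Propositions 3.1 and 4.1 prove Theorem 2.1.

## 5 Variants of the execution problem

We now consider three further features of the setting in [13]. All rules in this section are deterministic.

### 5.1 Interval uncertainty

In the segments of Sect. 3, $H$ and $G$ vary together. The numerical instability in [13] concerns a known $H$ and entrywise intervals for $G$. For large $N$, restricting to such sets lowers the threshold by at most about one.

**Proposition 5.1** *Let $\mu=0$ and $1<c<m-2$. For all sufficiently large $N$, no stable deterministic rule is $c$-competitive on the admissible sets of the form $\{H\}\times[0,\overline G]$.*

*Proof* Fix $\lambda\in(c,m-2)$ and a small $\epsilon>0$ with $\lambda\le(1-\epsilon)(m-2)$. For $w\in\Omega(s^\perp)$, let $\Pi=2\operatorname{Re}(ww^*)$ be the orthogonal projector onto the plane of $w$. Let $K_w^+$ be the entrywise positive part of $K_w$, and put
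$$S_0=\frac{\Pi+\epsilon I}{t_1},\qquad\alpha_w=s^TK_w^+s,\qquad\mathcal U_w=\Big\{\frac\tau2S_0\Big\}\times[0,2\lambda K_w^+].$$
Since $s$ is positive, compactness gives $\min_w\alpha_w>0$. Since $t_1\to0$, for large $N$ all these scenarios satisfy $(1-\epsilon)S_0\preceq S\preceq(1+\epsilon)S_0$. Each set contains a scenario with $G=0$, so it is admissible.

Apply Lemma 3.1 to a stable rule, with $h=m-3$. At the resulting $w$, consider the scenario $G=2\lambda K_w^+$. It has $K=\lambda K_w$ and $Ks=0$. By (5), (6) and $t_j\ge jt_1$, the rule costs at least
$$\lambda\alpha_w+\sum_{j\ge m-2}\big((1-\epsilon)j-\lambda\big)|y_j^*w|^2\ge\lambda\alpha_w. \tag{16}$$

To bound $\mathrm{OPT}_c(\mathcal U_w)$, define
$$M^\circ_{ab}=\tfrac12s_as_b\big(1-\operatorname{sign}(K_w)_{ab}\big).$$
Then $\langle G,M^\circ\rangle=0$ throughout $\mathcal U_w$, and $\langle K_w,M^\circ\rangle=-\alpha_w$. We construct a cheap strategy with $M(z)=M^\circ$.

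Start with the strategy $z'$ whose only nonzero coefficient is $y_1=\sqrt{\alpha_w}\,w$. The matrix $A=M(z')-M^\circ$ is skew-symmetric and orthogonal to $K_w$. Skew-symmetric matrices on a plane form a one-dimensional space, so $\Pi A\Pi=0$. For an orthonormal basis $f_1,\dots,f_{m-2}$ of $\ker\Pi$, it follows that
$$A=\sum_b(f_bg_b^T-g_bf_b^T),\qquad g_b=\tfrac12(I+\Pi)A^Tf_b .$$
Let $\xi_b=\epsilon^{1/4}g_b+i\epsilon^{-1/4}f_b$. Then $\operatorname{Im}\sum_b\xi_b\xi_b^*=A$ and $\xi_b^*(\Pi+\epsilon I)\xi_b=O(\sqrt\epsilon)$. Add to $z'$ the modes
$$(y_{2b},\,y_{2b+1})=\frac{(a_{2b+1}\xi_b,\ -a_{2b}\xi_b)}{(a_{2b}^2+a_{2b+1}^2)^{1/2}},\qquad b=1,\dots,m-2 .$$
This leaves $q$ unchanged, so (4) gives $M=M^\circ$. Only the friction term of (1) remains, and
$$\mathrm{OPT}_c(\mathcal U_w)\le c(1+\epsilon)\Big[\frac{\epsilon\|s\|^2}{2Nt_1}+(1+\epsilon)\alpha_w+\frac{t_{2m-3}}{t_1}O(\sqrt\epsilon)\Big]=c\alpha_w+O(\sqrt\epsilon).$$
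The constants are uniform in $w$ and in large $N$, because $a_1$, $1/(Nt_1)$ and $t_{2m-3}/t_1$ are bounded. For small $\epsilon$, this bound is less than (16). □

By Theorem 2.1, every $c>m-1$ is achievable for all large $N$.

### 5.2 Risk aversion

**Proposition 5.2** *Let $\mu>0$ and $N\ge2m+4$. Consider the admissible sets all of whose scenarios satisfy*
$$\mu\tau N^2C\preceq4\pi^2(m+1)S. \tag{17}$$
*On this class, no stable deterministic rule is $c$-competitive if $1<c<t_{m-1}/t_1$. A locally Lipschitz $c$-competitive deterministic rule exists if $c\ge t_{m+1}/t_1$.*

*Proof* For the first claim, replace $\mathcal U_w$ by $\alpha\mathcal U_w$ in the proof of Proposition 3.1, and divide all costs by $\alpha$. Condition (17) holds for large $\alpha$. The variance adds $O(1)$ to (8) and can only increase the cost of the rule. The same contradiction follows.

For the second claim, put $\omega_j=1/\sin2j\theta=(t_j+t_j^{-1})/2$. In the notation of Lemma 2.1, $x_l=[(1-l/N)s-q]+(d_l+q)$. Orthogonality and the identity $\sum_{l=1}^N(1-l/N)\zeta^{jl}=(i\cot j\theta-1)/2$ give
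$$V(z)=\tau\sum_j\omega_jy_j^*Cy_j+\psi(z).$$
Here $\psi$ is a convex quadratic that depends only on $v$, $\sum_ja_jy_j$ and $\sum_ja_j\cot(j\theta)y_j$.

Define $F$ by (9), now with $R_u=ct_1S-iK+\mu\tau\omega_1C$. Then (10) holds with $\mu\psi$ added and with
$$\Delta_j=c(t_j-t_1)S-\mu\tau(\omega_1-\omega_j)C .$$
For $j\ge2$ we have $\omega_1-\omega_j\le(t_j-t_1)/(2t_1t_2)$. Also $ct_1t_2\ge t_{m+1}t_2\ge2(m+1)\pi^2/N^2$. Hence (17) gives $\Delta_j\succeq0$. Thus $F$ is convex and (12) persists, so the proof of Lemma 4.1 applies on this class.

Take the resulting $(z,Z)$. Put $k=m+1$, $Y=(y_1,\dots,y_k)$ and $Z_0=Z-\sum_{j>k}y_jy_j^*$. Let $\Lambda$ be the orthogonal projector of $\mathbb R^k$ onto the span of $(a_j)_{j\le k}$ and $(a_j\cot j\theta)_{j\le k}$. Let the $m-1$ rows of $O$ be an orthonormal basis of $\ker\Lambda$. Let $B$ consist of the first $m-1$ Cholesky columns of $Z_0-Y\Lambda Y^*\succ0$.

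Replace $Y$ by $Y\Lambda+BO$. The new strategy is locally Lipschitz in $\mathcal U$ and has the same $v$, $q$ and $\psi$. By (13), it has $P=Z-D$ with $D$ real and positive semidefinite, so $\operatorname{tr}(R_uD)\ge0$. Since $N\ge2k+2$, we have $\omega_j\le\omega_1$ for $j\le k$. Therefore (14) holds with $\mu\tau\omega_jC$ added to its left sides, and (15) follows as before. □

The two bounds tend to $m-1$ and $m+1$ as $N\to\infty$.

### 5.3 Prohibited purchases

Now restrict both the rule and the infimum defining $\mathrm{OPT}_c$ to the compact set $\mathcal R=\{z:n_l\ge0\text{ for all }l\}$.

We use the following result of Trybuła [19], see also [1]. For independent random variables $X_1,X_2,X_3$,
$$\min\{\Pr(X_1>X_2),\Pr(X_2>X_3),\Pr(X_3>X_1)\}\le(\sqrt5-1)/2. \tag{18}$$
The fixed point argument below is familiar from the theory of Chebyshev sets, cf. [8].

**Proposition 5.3** *Let $m\ge3$, $N\ge3$ and $\mu\ge0$. If purchases are prohibited, no stable deterministic rule on the admissible sets is $c$-competitive for any $c\ge1$.*

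*Proof* We first show that $\mathcal M=\{M(z):z\in\mathcal R\}$ is not convex. Given $z\in\mathcal R$, let $X_1,\dots,X_m$ be independent, where $X_a$ has density $(n_l)_a/s_a$ on $(l-1,l)$. Then $M_{ab}=s_as_b\Pr(X_a>X_b)$ for $a\ne b$.

Selling the first three assets one per period, in suitable orders, makes the probabilities in (18) equal to $(1,1,0)$, $(0,1,1)$ or $(1,0,1)$. Let $B_0$ be the average of the three corresponding matrices. Since $2/3>(\sqrt5-1)/2$, the Frobenius distance $\delta$ from $B_0$ to $\mathcal M$ is positive.

For $B$ in the affine space $\{B:B+B^T=ss^T\}$, let $\mathcal U_B$ consist of the scenarios
$$S=I,\qquad G=\lambda\big(J-2\|s\|^{-2}\langle J,B\rangle I\big),\qquad J^T=-J,\quad\|J\|_F\le1 .$$
This set is admissible and continuous in $B$. With $E$ as in Sect. 3,
$$\max_{u\in\mathcal U_B}\Upsilon_c(z,u)=cE(z)+\mu V(z)+\lambda\|M(z)-B\|_F .$$
Choose $\lambda$ so that $cE+\mu V\le\lambda\delta/2$ on $\mathcal R$. A stable $c$-competitive rule then gives a continuous map $f(B)=M(z(\mathcal U_B))\in\mathcal M$ with
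$$\|f(B)-B\|_F\le\operatorname{dist}(B,\mathcal M)+\delta/2. \tag{19}$$

By Brouwer's theorem, for each $\varrho>0$ the map
$$B\mapsto B_0+\varrho\,\frac{B_0-f(B)}{\|B_0-f(B)\|_F}$$
has a fixed point $B$. This point satisfies $\|f(B)-B\|_F\ge\varrho+\delta$. Since $B_0$ lies in the convex hull of $\mathcal M$, some $M\in\mathcal M$ has $\langle M-B_0,B-B_0\rangle\ge0$. Hence $\operatorname{dist}(B,\mathcal M)\le(\varrho^2+(\operatorname{diam}\mathcal M)^2)^{1/2}$. For large $\varrho$, this contradicts (19). □

## 6 Concluding remarks

With three or more assets, every stable deterministic method must give up worst-case performance on some admissible uncertainty set. For a risk-neutral trader who may buy and sell, we have determined the least markup that compensates for this loss, and how it falls with randomization. The optimal rule starts from the dual of a regularized problem. It converts the matrix variable of that dual into round trips, which protect against the scenarios that regularization removes.

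The guarantees require (A1), which wide entrywise intervals can violate, as those in [13, Example 3.1] do. Our Lipschitz constants are local, and we have not optimized them. The exact thresholds for interval sets and for positive risk aversion remain open.
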